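# NEARLY $n^2$ ITERATIONS IN KARMARKAR'S ALGORITHM WITH COEFFICIENTS 0, 1, −1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franklin showed that $O(n^2\log n)$ iterations of Karmarkar's algorithm, with $\alpha=0.5$, suffice for exact termination when the data have bounded bit length. It is shown that the exponent 2 cannot be lowered. For each fixed $\alpha_0\in(0,\frac12]$ and every large $n$, a linear program with $n$ variables and coefficients $0,\pm1$ is constructed. On it the unmodified algorithm needs $\Omega(n^2/\log^8n)$ iterations to reach an accuracy that separates the optimal vertices from the others. The parameter $\alpha$ may vary arbitrarily in $[\alpha_0,1-\alpha_0]$.

**Key words.** linear programming, Karmarkar's algorithm, lower bound, fixed word length

**AMS(MOS) subject classifications.** 90C05, 90C51, 90C60

## 1. Introduction

Franklin [5] proved that Karmarkar's algorithm [6], with $\alpha=0.5$, reduces the cost by the factor $2^{-q}$ in at most $\lceil2.2589nq\rceil$ iterations. For integer data of bounded length, $q=O(n\log n)$ permits exact termination. This gives $O(n^2\log n)$ iterations.

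One might hope that the two factors $n$ and $q$ cannot both be needed in one problem, especially in a problem with small coefficients. We will show that, up to logarithmic factors, they can.

In §2 we state the theorem and put one iteration in a convenient form. In §3 we define the linear program. Its reduction to coefficients $0,\pm1$ is given in the Appendix.

In §4 we describe a long route near the boundary of the feasible set. In §§5–7 we prove that the iterates follow this route. In §8 we count the iterations and compare the count with Franklin's estimate.

The worst single iteration was determined by Anstreicher [2] and McDiarmid [8]. Anstreicher [3] then gave problems on which the potential falls by a bounded amount at every iteration, but they take only $\Theta(q+\log n)$ iterations. The closest result, and the largest lower bound in $n$ that we know of, is due to Powell [10]. He showed that about $n/20$ iterations may be spent following the sides of a polygon.

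To get nearly $n^2$ iterations, we must make the iterates return to the same constraints many times. We take the polygon from Powell. The route resembles those in the deformed products of Klee and Minty [7] and Amenta and Ziegler [1]. Megiddo and Shub [9] showed that interior methods can imitate the simplex method near the boundary. Our equations are a form of the Newton equations of Bayer and Lagarias [4]. The new ingredient is a family of oscillating constraints that keeps the iterates near the boundary for the whole route.

## 2. The theorem and one iteration

We use the projective form of [5]:

$$Ax=0,\qquad e^Tx=1,\qquad x\ge0,\qquad c^Tx=\min. \tag{2.1}$$

The minimum is zero, and the first iterate is $x^0=e/n$.

Given an iterate $x$, let $D=\operatorname{diag}(x)$. Let $d$ be the orthogonal projection of $e-nDc/(c^Tx)$ onto the null space of $AD$. Then $e^Td=0$, and the next iterate of [5, §4] is a positive multiple of

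$$D\left(e+\alpha\sqrt{\frac n{n-1}}\,\frac d{\|d\|}\right). \tag{2.2}$$

If $x^*$ is optimal, then $d^TD^{-1}x^*=e^TD^{-1}x^*\ge\|D^{-1}x^*\|$. Hence $\|d\|\ge1$.

Throughout, $w=\lceil\log_2n\rceil$.

**THEOREM 1.** *Fix $0<\alpha_0\le\frac12$. There is a constant $c_0>0$ such that, for every sufficiently large $n$, some program (2.1) has the following properties. The matrix $A$ has $n-8$ independent rows, entries $0,\pm1$, and a bounded number of nonzero entries in each row. The vector $c$ is a coordinate vector, $Ae=0$, and the minimum cost is zero. Moreover:*

(a) *Let each iteration use any $\alpha\in[\alpha_0,1-\alpha_0]$. If $7w\le q\le n/w^2$ and $c^Tx^k\le2^{-q}c^Tx^0$, then*
$$k\ge c_0\,nq/w^6.$$

(b) *Some basic feasible solution satisfies $0<c^Tx<2^{-n/w^2}c^Tx^0$.*

All constants below may depend on $\alpha_0$. All $o(1)$ terms refer to $n\to\infty$, uniformly over the iterations and the choices of $\alpha$. The positive constants $C$ and $c_0$ may change from line to line.

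*The iteration in other coordinates.* Our null space will consist of the vectors with components $x_i(z)/x_i(z^0)$, where $z\in\mathbb R^8$ and the $x_i$ are linear forms. We call these forms *walls*. One wall, $u$, gives the cost. All but $o(n)$ of the walls are copies of one form $t$. We rescale every iterate so that $t=1$.

Let $\omega$ be the component of $d$ belonging to $t$, and put $\delta=d-\omega e$. Then $\delta_i=x_i(\dot z)/x_i$ for a vector $\dot z$, the *velocity*, with $t(\dot z)=0$. The definition of $d$ says that

$$\sum_i(1-\omega-\delta_i)\frac{x_i(v)}{x_i}=n\frac{u(v)}u\qquad\text{for every }v. \tag{2.3}$$

We have $\omega=-n^{-1}\sum\delta_i$, and only $o(n)$ of the $\delta_i$ are nonzero. So $|\omega|\le\|\delta\|/\sqrt n$ and $\|d\|^2=\|\delta\|^2-n\omega^2=(1-o(1))\|\delta\|^2$. Taking $v=\dot z$ gives

$$(1-o(1))\|\delta\|^2=\sum_i\delta_i-n\dot u/u. \tag{2.4}$$

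With $\lambda=2/\alpha_0$, the step (2.2) becomes

$$x_i^+=x_i(1+\tau\delta_i),\qquad 0.9\alpha_0\le\tau\|\delta\|\le1-1/\lambda,\qquad \tau\le1-1/\lambda. \tag{2.5}$$

We call $\tau$ the *time* taken by the step.

For each wall define $p=1/x$ and $s=(1-\delta)p$. Then

$$p^+=p-\frac{\tau(p-s)}{1+\tau\delta}=(1-\tau)p+\tau s+\frac{p(\tau\delta)^2}{1+\tau\delta}. \tag{2.6}$$

The last term is nonnegative. It comes from the finite length of the step, and it will hold the iterates near the boundary.

Let $\Phi$ be the sum of $p$ over some set of walls. If the corresponding sum of $s$ is at least $S_0$ in several consecutive steps, then

$$\Phi_{\rm end}-S_0\ge\Pi\,(\Phi_{\rm start}-S_0),\qquad \Pi=\prod(1-\tau). \tag{2.7}$$

Here $e^{-\lambda\sum\tau}\le\Pi\le e^{-\sum\tau}$.

## 3. The linear program

*Constants.* Put $T_0=49\lambda$ and $\phi_*=3e^{\lambda T_0}$. Choose an even integer $\ell$ with $(1+\alpha_0/4)^\ell\ge14\phi_*$. Put

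$$B=3\lambda(4\lambda)^\ell,\qquad T=10+40B,\qquad E=2e^{\lambda T},\qquad G=\lceil40E\rceil.$$

Then choose integers $J,F,F'$, in that order, each sufficiently large in terms of its predecessors. Put $\Xi=J+2$. None of these numbers depends on $n$.

The numbers that grow with $n$ are

$$\kappa=w^4,\qquad\rho=w^5,\qquad\Lambda=w^6,\qquad R=\lfloor n/w^2\rfloor+4,\qquad N=3\Lambda M.$$

Here $M$ is the largest integer such that $N\le n$ and $\ell+1$ divides $2M-1$. Thus $N=n-O(\Lambda)$.

The coordinates of $z$ are $t,u,Z,\theta,Y,\xi_0,\xi_1,\xi_2$. Subscripts of $\xi$ are read modulo 3. We write all forms at $t=1$, so a constant term stands for a multiple of $t$.

*The floor.* Define the walls $y_{-M},\dots,y_M$ by

$$y_0=Y,\qquad y_i-y_{i+1}=\Delta_i\bigl(\theta-\Lambda(i+\tfrac12)\bigr)-\gamma_i. \tag{3.1}$$

The corner between $y_i$ and $y_{i+1}$ is *slow* if $\ell+1$ divides $i+M$. Otherwise it is *fast*. The first and last corners are slow.

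At a fast corner, $\Delta_i=1/F'$ and $\gamma_i=0$. At the slow corners, $\Delta_i=1$ and $\gamma_i$ runs cyclically through

$$F\xi_0,\ -F\xi_0,\ F\xi_1,\ -F\xi_1,\ F\xi_2,\ -F\xi_2.$$

*The groups.* Put $\sigma_r=(-1)^{r+1}$ and

$$h_r=G^{-r}Z+\frac{N2^ru}{2G-1}-\frac{\sigma_r\theta}{G+1}-\frac N{G-1}.$$

Direct substitution gives

$$N(2^ru-1)=-h_r+Gh_{r+1}-\sigma_r\theta. \tag{3.2}$$

Combining two consecutive identities gives

$$N(3\cdot2^ru-2)=-h_r+(G-1)h_{r+1}+Gh_{r+2}, \tag{3.3}$$

$$Gh_{r+2}=N-3\sigma_r\theta-2h_r+(2G+1)h_{r+1}. \tag{3.4}$$

For $1\le r\le R+2$, *group $r$* consists of the walls

$$g_{rj}=h_r-j\xi_r+\tfrac12j^2+\varepsilon_{rj}u\qquad(-J\le j\le J). \tag{3.5}$$

We write $\Phi_r=\sum_j1/g_{rj}$. The corrections $\varepsilon_{rj}$ are specified below.

We also use the six *stops* $\Xi\pm\xi_a$ and the *starter* $h_0+y_{-M}$. The floor, groups, stops and starter are the *principal walls*.

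*The initial point.* Define $z^0$ by

$$t=1,\qquad\xi=0,\qquad h_1=h_2=y_{-M}=\rho,\qquad h_0+y_{-M}=1.$$

Then $\theta^0=-N/3+O(\rho)$ and $u^0=\frac23+o(1)$.

Put $\varepsilon_{rj}=0$ for $r\le10w$. For $r>10w$, choose $\varepsilon_{rj}$ so that $g_{rj}(z^0)=N2^ru^0/(2G-1)$. Thus $\varepsilon_{rj}=O(n)$. These corrections are needed only in the Appendix. We will work closely with group $r$ only when $u=O(2^{-r})$. Then $\varepsilon_{rj}u$ and its velocity are $O(n^{-8})$, and we omit them from the formulas.

At $z^0$, every principal wall except the stops and the starter is at least $\rho$.

*The remaining walls.* The eight *basic forms* are

$$t,\quad u,\quad Z,\quad n+\theta,\quad n^2+Y,\quad n+\xi_0,\quad n+\xi_1,\quad n+\xi_2.$$

The *companions* of a principal wall $x$ are the forms $x+(2^l-1)x(z^0)$, for $l\ge1$.

**LEMMA 1.** *There is a matrix $A$ with $n-8$ independent rows, entries $0,\pm1$, and boundedly many nonzero entries in each row, whose walls are:*

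- *each principal wall, once;*
- *the first $O(w)$ companions of each principal wall, twice each;*
- *the basic forms and $O(n/w)$ nonnegative combinations of them;*
- *copies of $t$.*

The proof is in the Appendix. The first three classes contain $O(n/w)$ walls in all.

The point $z^0$ gives $Ae=0$. The point with $Z=1$ and all other coordinates zero makes every wall nonnegative and has $u=0$. So the minimum cost is zero.

## 4. The route

The route has stages $r=1,\dots,R$. In stage $r$, write $\sigma=\sigma_r$. The forms $h_r$ and $h_{r+1}$ stay bounded while $\sigma\theta$ runs from about $-N/3$ to about $N/3$. The iterates pass all $2M$ corners of the floor in every stage.

We divide the iterations into phases of four kinds.

- The *opening* lasts until the starter exceeds $\kappa$. An edge on $y_{-M}$ follows, in stage 1.
- An *edge* on $y_i$ lasts until $y_{i+\sigma}\le\kappa$, and a corner follows. If $i=\sigma M$, it lasts until $h_{r+2}\le\kappa$, and a turn follows.
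- A *corner* has the *rear* wall $y_i$ and the *front* wall $y_{i+\sigma}$. It lasts until the rear wall exceeds $\kappa$. An edge on the front wall follows.
- A *turn* lasts until $h_r>\kappa$. An edge on the same floor wall follows, in stage $r+1$.

Corners, turns and the opening are *vertex phases*. The *load* of a corner is the value of $p$ for its rear wall when the corner begins.

The *near* walls are the stops and their companions, groups $r$ and $r+1$, and $y_i$. In a corner we add the front wall. In a turn we add group $r+2$. In the opening, the near walls are the stops, the starter, $y_{-M}$, groups 1 and 2, and all their companions. Every other wall is *far*.

We prove the following statements together, by induction on the iteration number.

**(H1)** Every near wall has $p=O(1)$.

**(H2)** The near principal walls are $O(1)$ in an edge, $O(\kappa)$ in a corner or turn, and $O(\rho)$ in the opening. In an edge, the wall or group just left remains above $\kappa/2$.

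**(H3)** In the edges and corners of stage $r$, we have $\Phi_r,\Phi_{r+1}\ge1$. All loads lie in $[\phi_0,B]$, for a constant $\phi_0>0$.

Each lemma below assumes these statements up to the current iterate. The implied constants in (H1) and (H2), and the value of $\phi_0$, affect only terms that tend to zero. So we may fix them by the bounds obtained in §§5–7.

For a direction $v$ with $t(v)=0$, let $|v|$ be its length in the coordinates

$$\theta,\ y_i,\ h_r,\ h_{r+1},\ \xi_0,\ \xi_1,\ \xi_2. \tag{4.1}$$

In a corner, a turn, or the opening, we may replace $\theta$ by the front wall, by $h_{r+2}$, or by the starter, respectively. By (3.1) and (3.4), this changes lengths by bounded factors.

**LEMMA 2.** *The far walls satisfy*

$$\sum_{\rm far}\frac{|x(v)|}x=o(|v|),\qquad\left(\sum_{\rm far}\frac{x(v)^2}{x^2}\right)^{1/2}\le H|v|,$$

*where $H=C\sqrt w/\kappa$ in an edge, $H=C\sqrt w/\rho$ in a corner or turn, and $H=C\sqrt w/\Lambda$ in the opening.*

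*Proof.* First suppose $h_r=h_{r+1}=0$ and $|\theta|\le N/3$. Then

$$\tfrac23\le2^ru\le\tfrac43,\qquad Gh_{r+2}=N-3\sigma\theta,\qquad2h_{r-1}=N+3\sigma\theta.$$

Repeated use of (3.2) gives $h_{r+l}\ge c_02^ln$ for $l\ge3$, and $h_{r-l}\ge c_0G^ln$ for $l\ge2$. The definition of $h_r$ gives

$$G^{-r}Z\ge\frac{2GN}{(G^2-1)(2G-1)}.$$

The gradients of these three forms are $O(2^l)$, $O(G^l)$ and $O(1)$. The iterate is within distance $O(\rho)$ of the set just considered, so the same orders of magnitude hold there.

Thus these groups have relative gradients $O(1/n)$. So do the basic forms and their nonnegative combinations. A companion has no larger relative gradient than its principal wall. Altogether this accounts for $O(n/w)$ walls, which contribute $O(|v|/w)$ to the first sum and $O(|v|/\sqrt n)$ to the second expression. Copies of $t$ contribute nothing.

A far floor wall $l$ places from $y_i$ has gradient $O(l)$ and value at least $c_0\Lambda l^2$. Groups $r-1$ and $r+2$, when far, have gradients $O(1)$ and values at least $c_0\Lambda$. The starter, when far, has relative gradient $O(1/\Lambda)$. The only exceptions are the walls at the two ends of a current edge. These have gradients $O(1)$ and values at least $\kappa/3$.

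With their companions, these walls contribute $O(w^2/\Lambda+w/\kappa)|v|$ to the first sum and at most $H|v|$ to the second expression.

Finally, outside the opening there are $O(w)$ far companions of near walls. Each has gradient $O(1)$ and value at least $\rho$. $\square$

**LEMMA 3.** *In every phase, $\omega=o(1)$. In a vertex phase, $\|\delta_{\rm far}\|=o(\|\delta\|)$ and*

$$\sum_{\rm near}s\,x(v)=n\,u(v)/u+o(|v|). \tag{4.2}$$

*Proof.* Put $\mu=\kappa$ in a corner or turn, $\mu=\rho$ in the opening, and $\mu=\Lambda$ in an edge. Seven walls of size $O(\mu)$ determine the coordinates (4.1). In an edge, one of them is a neighboring floor wall. Hence $|\dot z|\le C\mu\|\delta\|$.

The sum of $p$ over the near walls is bounded, because successive companions grow geometrically. So (2.4), (3.2) and Lemma 2 give $\|\delta\|^2\le C|\dot z|$. Therefore $\|\delta\|\le C\mu$ and $\omega=o(1)$.

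In a vertex phase $H\mu=o(1)$. Both remaining assertions now follow from Lemma 2 and (2.3). $\square$

Let $S_r$ be the sum of $s$ over group $r$. Put $P=n/(N2^ru)$, so that $\frac34-o(1)\le P\le\frac32+o(1)$. In a corner, (3.1), (3.2) and (4.2) give, up to $o(1)$,

$$s_{\rm rear}=-P/\Delta,\qquad s_{\rm front}=P/\Delta,\qquad S_r=-P,\qquad S_{r+1}=GP. \tag{4.3}$$

In a turn, (3.3) gives, up to $o(1)$,

$$S_r=-\tfrac12,\qquad S_{r+1}=\tfrac12(G-1),\qquad S_{r+2}=\tfrac12G,\qquad s_{\rm floor}=0. \tag{4.4}$$

**LEMMA 4.** *In an edge, $\sigma\theta$ increases. The edge takes time $o(1)$, and the other six coordinates in (4.1) change by $o(1)$ in total.*

*Proof.* Apply (2.3) in the direction of $\theta$. The near walls do not change in this direction, so Lemma 2 gives $H\|\delta\|\ge\frac12$.

Let $v'$ be $\dot z$ with its $\theta$-component removed. By (H2), $|v'|\le C\|\delta_{\rm near}\|$. Applying (2.3) to $v'$ gives

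$$\|\delta_{\rm near}\|^2\le C(1+H\|\delta\|)|v'|.$$

Hence $|v'|\le CH\|\delta\|\le2CH^2\|\delta\|^2$.

Now (2.4) reads

$$(1-o(1))\|\delta\|^2=(P+o(1))\sigma\dot\theta+O(|v'|).$$

So $\sigma\dot\theta\ge\|\delta\|^2/3$. Since the edge has length $O(\Lambda)$, we get $\sum\tau\|\delta\|^2=O(\Lambda)$. Both $\sum\tau$ and $\sum\tau|v'|$ are therefore $O(\Lambda H^2)=O(1/w)$. $\square$

*A note on accumulated errors.* Every vertex phase takes at least a fixed positive time. This follows from (2.7), since the reciprocal sum of the wall or group being left must fall from a positive constant to $o(1)$.

Suppose a quantity changes by $o(1)$ in each edge. Suppose that in a vertex step it falls by at least $\tau$ if it exceeds a threshold, and otherwise ends at most $A'$, where $A'$ is at least the threshold. If it starts at most $A'$, it is again at most $A'$ after every vertex phase. So it never exceeds $A'+1$. We call this the *restoring rule*.

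## 5. The blocks

Fix a vertex phase and one coordinate $\xi=\xi_a$. Its *block* consists of its two stops, their companions, and the near group involving $\xi$, if there is one. We drop the subscript of that group. If there is no group, the terms referring to it are omitted. Put

$$p_\pm=\frac1{\Xi\mp\xi},\qquad\bar j=\frac{\sum jp_j^2}{\sum p_j^2},\qquad V=\sum(j-\bar j)^2p_j^2.$$

In the direction of $\xi$, with the near floor walls and the other coordinates of the phase held fixed, write $n\,u(v)/u=-f$. The *force* $f$ is zero except in a slow corner involving $\xi$. There $F/2\le|f|\le2F$. In every stage, each $\xi_a$ is forced in pairs of consecutive slow corners, with opposite signs.

For the group, $\delta_j=p_j(\dot h-j\dot\xi)$. Thus $\sum s_j=S$ becomes

$$\dot h-\bar j\dot\xi=\frac{\Phi-S}{\sum p_j^2}. \tag{5.1}$$

Substituting in (4.2), in the direction of $\xi$, gives

$$Q^2\dot\xi=f+p_--p_+-\bar jS-\sum(j-\bar j)p_j+\beta,\qquad Q^2=p_+^2+p_-^2+V+b. \tag{5.2}$$

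Here $0\le b\le1$ and $|\beta|\le2$. These two terms account for the companions of the stops and the error in (4.2). Also,

$$\|\delta_{\rm block}\|^2=Q^2\dot\xi^2+\frac{(\Phi-S)^2}{\sum p_j^2}. \tag{5.3}$$

Let $K$ denote constants that depend on $\alpha_0$ and $J$, but not on $F$ or $F'$. We have $Q\ge1/(2\Xi)$, $|S|\le2G$, and $|\sum(j-\bar j)p_j|\le\sqrt{(2J+1)V}$. Therefore

$$Q|\dot\xi|\le|f|/Q+K,\qquad\|\delta_{\rm block}\|\le|f|/Q+K. \tag{5.4}$$

The second inequality assumes that $\Phi\ge1$ or that there is no group.

In the opening we include the companions of the group in these sums. They also have the form $h-j\xi+\text{constant}$, and their reciprocals total $O(1/\rho)$. So the formulas and bounds remain valid.

**LEMMA 5.** *The stops satisfy $p_\pm\le4\lambda F$. The walls of the near groups have $p=O(1)$.*

*Proof.* Suppose $p_+\ge3F$ in a vertex step. Then $\xi>J+1$, and every wall of the group except the one with $j=J$ exceeds 1. So $V\le\sum(j-J)^2p_j^2\le K$.

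The right side of (5.2) is at most $-p_+/4$, and $Q^2\le2p_+^2$. Hence $\delta_+=-p_+\dot\xi\ge\frac18$, and $p_+$ falls by at least $\tau$. If $p_+<3F$, its next value is at most $3\lambda F$. The restoring rule gives the bound for $p_+$, and $p_-$ is symmetric.

For the group we may assume $\Phi\ge1$. Write its walls as

$$g_j=\eta+\tfrac12(\xi-j)^2,\qquad\eta=h-\tfrac12\xi^2. \tag{5.5}$$

At most two walls of the block are below $\frac14$. If there are two, they are adjacent group walls, or an end wall and a stop. In either case their gradients in $(h,\xi)$ are independent.

By (5.4), the sum of $|s|$ over the other walls is bounded. The two equations (4.2) for $h$ and $\xi$ then bound $s$ for the small walls too. By (2.6), any sufficiently large $p_j$ falls by at least $\tau$. The restoring rule applies again. $\square$

## 6. Corners and turns

We say that a corner *passes on* the value of $p$ for its front wall at the end of the following edge.

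**LEMMA 6.** *Let a corner have load $\phi$.*

(a) *If it is slow, it takes time at most $4\phi$ and passes on a value between $\frac17\min(\phi,1)$ and $3\lambda$.*

(b) *If it is fast, it takes time at most $4\phi/F'$ and passes on a value between $(1+\alpha_0/4)\phi$ and $4\lambda\phi$.*

*Proof.* By (2.6) and (4.3), $p_{\rm rear}$ falls by at least $\tau/(4\Delta)$ in each step. This gives both time bounds. By (2.7), the front wall stays at most $\kappa$.

In a slow corner $s_{\rm rear}\ge-2$. Since $p_{\rm rear}$ ends at $o(1)$, formula (2.7) gives $\Pi\le(2+o(1))/(\phi+2)$. Since $s_{\rm front}\ge\frac12$, the final value of $p_{\rm front}$ is at least

$$\tfrac12(1-\Pi)\ge\tfrac16\min(\phi,1)-o(1).$$

It can increase only when it is below $s_{\rm front}\le2$, so it never exceeds $2\lambda$. Lemma 4 completes (a).

In a fast corner, (2.6) gives

$$\frac{p_{\rm front}^+-p_{\rm front}}{p_{\rm rear}-p_{\rm rear}^+}=\frac{s_{\rm front}-p_{\rm front}}{p_{\rm rear}-s_{\rm rear}}\cdot\frac{1+\tau\delta_{\rm rear}}{1+\tau\delta_{\rm front}}. \tag{6.1}$$

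This is at most $3\lambda$, so $p_{\rm front}\le4\lambda B$. For large $F'$, the first factor is therefore as close to 1 as we please, and $\delta_{\rm front}<0$.

Also $\delta_{\rm rear}\ge F'/(2B)$, while each block has $\|\delta_{\rm block}\|\le K$. By Lemma 3,

$$\delta_{\rm rear}+|\delta_{\rm front}|\ge0.6\|\delta\|.$$

So the second factor is at least $1+\alpha_0/2$, and the ratio (6.1) is at least $1+\alpha_0/3$.

Over the whole corner, $p_{\rm rear}$ falls by $\phi-o(1)$, and $p_{\rm front}$ starts at $o(1)$. Summation and Lemma 4 give (b). $\square$

If one slow corner has load $\phi$, the next slow corner of the stage therefore has a load $\phi'$ with

$$2\phi_*\min(\phi,1)\le\phi'\le B. \tag{6.2}$$

Call a slow corner *long* if its load is at least $\phi_*$. In each stage, all but a bounded number of initial slow corners are long. In particular, the floor wall enters each turn with $\frac17\le p\le3\lambda$.

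**LEMMA 7.** *A turn takes at most a constant time $T_1$. At the end of a turn or of the opening, both groups that remain near have $\Phi\ge G/10$. The first load of the next stage lies in $[\phi_0,B]$, where $\phi_0=e^{-\lambda T_1}/8$.*

*Proof.* Consider the block of group $r$ during its turn. Here $f=0$, so $\dot\xi$ is bounded. By (5.1), there is a constant $\epsilon>0$ such that all $\delta_j$ in the group are positive when $\Phi_r\le\epsilon$. From then on,

$$\Phi_r^+\le\Phi_r-\tfrac12\tau(\Phi_r-S_r)\le\Phi_r-\tau/5,$$

so the remaining time is bounded.

While $\Phi_r>\epsilon$, both $h_r$ and $\dot h_r$ are bounded. Consider

$$\psi=\tfrac12h_r+\sum_{\rm block}\ln x.$$

Apply (4.2) to the $(h_r,\xi_r)$-part of the velocity. We get $\frac12\dot h_r=\sum(\delta^2-\delta)+o(1)$, and hence

$$\psi^+-\psi=\sum_{\rm block}\bigl[\ln(1+\tau\delta)-\tau\delta+\tau\delta^2\bigr]+o(\tau). \tag{6.3}$$

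Since $\sum p_j\delta_j=\Phi_r-S_r>\Phi_r$, the positive components of $\delta$ in the block have norm at least 1. They contribute at least $\tau/2$ to (6.3).

For a negative component put $\zeta=\tau|\delta|$. Then $\tau^2+\zeta^2\le1$, so its contribution is at least

$$\ln(1-\zeta)+\zeta+\frac{\zeta^2}{\sqrt{1-\zeta^2}}\ge0.$$

To check the last inequality, pair consecutive terms of the logarithmic series and use $4^{-l}\binom{2l}l\ge1/(l+1)$.

Thus $\psi$ rises by at least $\tau/3$ in each such step. By Lemma 5, its total rise is bounded. This proves the time bound.

By (4.4) and (2.7), the value of $p$ for the floor wall stays above $e^{-\lambda T_1}/7-o(1)$. It does not increase. This gives the assertion about the load.

The turn starts with $\Phi_r\ge1$ and ends with $\Phi_r=o(1)$. So (2.7), with $S_0=-2$, gives $\Pi\le\frac23+o(1)$. The other two groups have $S\ge G/3$. Their reciprocal sums never fall below the smaller of their starting values and $G/3$, which preserves (H2). They end at least $(1-\Pi)G/3\ge G/10$.

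It remains to treat the opening. By (3.3),

$$N(3u-2)=-(h_0+y_{-M})+y_{-M}+(G-1)h_1+Gh_2.$$

Count each wall together with its companions. Up to $o(1)$, the sums of $s$ for the starter, $y_{-M}$, group 1 and group 2 are $-\frac12$, $\frac12$, $\frac12(G-1)$ and $\frac12G$.

The starter and its companions are parallel, and all of them increase. Their reciprocal sum starts in $[1,3]$ and falls by at least $\tau/5$ per step. So the opening ends, and again $\Pi\le\frac23+o(1)$.

The other three reciprocal sums stay above $c_0/\rho$. Since the companions are spaced geometrically, the principal walls remain $O(\rho)$. The companions contribute only $O(1/\rho)$ to those sums. Thus (2.7) gives final values $\Phi_1,\Phi_2\ge G/10$ and $1/y_{-M}\ge\frac17$.

Finally, when $1/y_{-M}\ge1$, the wall $y_{-M}$ has $s=\frac12+o(1)$ and increases. So $1/y_{-M}\le\lambda$ throughout. $\square$

In the corners of stage $r$ we have $S_{r+1}\ge G/3$. The restoring rule, applied to $-\Phi_{r+1}$, gives $\Phi_{r+1}\ge G/10-1\ge1$ throughout the stage.

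## 7. The oscillation

Only the bound $\Phi_r\ge1$ remains. Since $S_r<0$, the iterates tend to leave group $r$. We show that the oscillation of $\xi_r$ prevents this.

Divide stage $r$ into *rounds*. A round ends as soon as it has included two consecutive long slow corners that force $\xi_r$. The last round may be incomplete.

A slow corner of load $\phi$, together with the fast corners just before it, takes time at most $5\phi$. By (6.2), the slow loads below 1 have sum at most 2, and a round contains at most eight other slow corners. So a round has a bounded number of phases and takes time at most $T+o(1)$. *The number $T$ does not depend on $J$.*

In each corner step, (2.6) gives

$$\Phi_r^++2\ge(1-\tau)(\Phi_r+2)+\tfrac12\sum_jp_j(\tau\delta_j)^2. \tag{7.1}$$

Call the last term the *gain*. By (7.1) and Lemma 4, the number $\Phi_r+2$ falls by at most the factor $E$ over any part of a round.

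**LEMMA 8.** *If $1\le\Phi_r\le3E^2$ throughout a complete round, then the gains in that round total at least $3E^2$.*

*Proof.* Write $\xi=\xi_r$. We first show that a long corner with $f>0$ carries $\xi$ beyond $J+1$ within time $T_0$.

When $\xi\le J+1$, we have $p_+\le1$. The bound on $\Phi_r$ and (5.2) give

$$\dot\xi\ge\frac{F/3}{p_-^2+K}>0.$$

While $p_-^2\ge K$, the number $p_-$ falls by at least $\tau F/12$ per step. By Lemma 5, this takes time at most $48\lambda$. Afterward $\dot\xi\ge F/(6K)$, and the remaining distance takes time at most $12\Xi K/F\le1$.

The corner lasts long enough. Indeed, its load is at least $\phi_*$, so (2.7) gives $p_{\rm rear}\ge1$ during the first $T_0$ units of time. Once $\xi$ has passed $J+1$, it stays above $J$ for the rest of the corner, because one step cannot double the stop $\Xi-\xi$.

The case $f<0$ is symmetric. We may suppose that the first corner of the pair has $f>0$. The intervening fast corners move $\xi$ by at most $4K\ell B/F'$, and the edges move it by $o(1)$. So the second corner begins with $\xi>J-1$. It carries $\xi$ monotonically below $-J-1$. The steps that begin in $[-J,J]$ cover a distance of at least $2J-2$.

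For the rest of the proof, $C$ and $c_0$ depend only on $\alpha_0$, and not on $J$, $F$ or $F'$. Consider one of these steps.

In (5.5), a positive $\eta$ gives $\Phi_r\le1/\eta+\pi\sqrt{2/\eta}$. So $\Phi_r\ge1$ implies $\eta\le25$. Positivity of the walls implies $\eta>-\frac18$. Hence two adjacent walls are at most 26, and

$$c_0\le V\le\sum p_j^2(j-\xi)^2\le4\Phi_r^2+C.$$

Thus $c_0\le Q\le C$, and (5.2) gives

$$c_0F\le|\dot\xi|\le CF.$$

The changes in the two adjacent walls differ by $|\xi^+-\xi|$. Therefore $|\xi^+-\xi|\le52$, and the gain is at least $c_0|\xi^+-\xi|^2$.

Of the steps considered, those that begin within time $1/F$ of the start of the corner cover a distance of at most $C$. In the later steps, (2.7) gives $p_{\rm front}\ge1/(4F)$, and we also have $p_{\rm rear}\ge1$. Then (4.3), (5.4) and Lemma 3 give $\|\delta\|\le CF$. Hence $\tau\ge c_0/F$ and $|\xi^+-\xi|\ge c_0$.

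The gains therefore total at least $c_0(2J-C)$. This exceeds $3E^2$ when $J$ is large enough. $\square$

By Lemma 7, the first round starts with $\Phi_r+2\ge3E$. Suppose any round starts this way. Then $\Phi_r\ge1$ throughout that round.

If $\Phi_r$ exceeds $3E^2$ at some point, the round ends with $\Phi_r+2\ge3E$. If it does not, and the round is complete, Lemma 8 and (7.1) give the same conclusion. So every round starts with $\Phi_r+2\ge3E$, and $\Phi_r\ge1$ until the turn.

This completes the induction for (H1)–(H3). Each phase has finitely many steps, since its time is bounded and $\tau\ge c_0/\Lambda$. The iterates therefore pass through all $R$ stages.

## 8. The complexity

*Proof of Theorem 1.* Put $X_i=x_i(z)/x_i(z^0)$. Returning to the simplex, we have

$$\frac{c^Tx}{c^Tx^0}=\frac{n\,u/u^0}{\sum_iX_i}. \tag{8.1}$$

Up to the end of stage $r$, we have $u/u^0\ge c_02^{-r}$. By (3.1) and (3.2), every $X_i$ is $O(n^2G^r)$. So, for large $n$, the ratio (8.1) is at least $(2G)^{-r}n^{-3}$.

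Let $7w\le q\le n/w^2$, and put $r=\lfloor q/(2\log_2(2G))\rfloor$. Throughout the first $r$ stages the ratio is at least $2^{-q/2-3w}>2^{-q}$. Each stage contains $2M\ge c_0n/w^6$ corners, and each corner takes at least one iteration. This proves (a).

For (b), put $t=1$ and impose the seven independent equations

$$\xi_0=\xi_1=\xi_2=\Xi,\qquad g_{R,J}=g_{R+1,J}=g_{R+2,J}=0,\qquad y_{\sigma_RM}=0.$$

The other walls are positive, by (5.5) and the estimates in the proof of Lemma 2. So this point gives a basic feasible solution.

By (3.3), it has $u/u^0=(1+o(1))2^{-R}$. The copies of $t$ give $\sum X_i\ge n/2$. Hence its ratio (8.1) is positive and at most $4\cdot2^{-R}<2^{-n/w^2}$. $\square$

Franklin's termination argument requires $q$ to be so large that every basic feasible solution with cost at most $2^{-q}c^Tx^0$ is optimal. By (b), this forces $q>n/w^2$. Now (a) gives our final result.

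**COROLLARY.** *On the programs of Theorem 1, with every $\alpha$ in $[\alpha_0,1-\alpha_0]$, reaching any accuracy that meets this requirement takes $\Omega(n^2/\log^8n)$ iterations.*

*Comparison.* Our programs satisfy Franklin's bound on the word length with $s=1$. For $\alpha=0.5$, the worst-case number of iterations of the unmodified composite algorithm, on data of fixed word length, therefore lies between

$$c_0\,\frac{n^2}{\log^8n}\qquad\text{and}\qquad Cn^2\log n.$$

No other fixed $\alpha\in(0,1)$ gives a smaller exponent.

The programs are also sparse. Their total input length, as defined in [5, §7], is $L=\Theta(n)$. So the estimate of $O(nL)$ iterations is attained up to a power of $\log n$, with $L$ the actual length of the input. By contrast, Renegar's path-following method [11] needs only $O(\sqrt nL)$ iterations.

We have not determined the correct power of $\log n$. The theorem counts iterations of (2.2), and does not bound the cost of one iteration. It does not cover steps outside the stated range, the approximate scaling in Karmarkar's modified algorithm, or attempts to guess the optimal vertex early.

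## Appendix

Here we prove Lemma 1. Divide every form by its value at $z^0$, so that every variable is initially 1. Begin with the eight basic forms as independent variables. Call the normalized cost variable $U$.

*Averages.* Given variables $W_1,W_2$, the equations

$$W-W'=0,\qquad W+W'-W_1-W_2=0$$

produce two copies of their average. Whenever a variable would occur twice in a row, we replace one occurrence by a new copy. Repeated averaging produces any dyadic convex combination with $l$ binary places, using $O(l)$ variables.

Now let $0\le a\le b\le2^l$ be integers, with $b>0$. Introduce a variable $W$, construct both sides of

$$2^{-l}bW+(1-2^{-l}b)W_2=2^{-l}aW_1+(1-2^{-l}a)W_2,$$

and equate them. This determines $W=W_2+(a/b)(W_1-W_2)$. All the $O(l)$ new variables are uniquely determined convex combinations of $W_1$ and $W_2$.

*Principal walls.* Let $X$ be a normalized principal wall. We claim that

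$$X-t=\sum_\nu a_\nu(W_\nu-W_\nu'), \tag{A.1}$$

with a bounded number of terms. Here the $a_\nu$ are nonnegative rationals of $O(w)$ bits, and $W_\nu,W'_\nu$ are available convex combinations of the basic variables.

For the floor, the stops, the starter and the groups with $r\le10w$, the basic variables themselves suffice. Indeed, $X$ is a combination of them whose coefficients have $O(w)$ bits and sum to 1.

For $r>10w$, the choice of $\varepsilon_{rj}$ gives

$$X-t=(U-t)+a\,(2G)^{-r}(W_Z-U)+\sum_Wa_W\,2^{-r}(W-U).$$

Here $W_Z$ is the normalized form $Z$, the sum runs over basic variables, and $a,a_W$ have $O(w)$ bits. The variables $U+(2G)^{-r}(W_Z-U)$ and $U+2^{-r}(W-U)$ are obtained from those for $r-1$ by fixed convex combinations. So all of them together cost $O(R)$ variables. Interchanging $W_\nu$ and $W'_\nu$ where a coefficient is negative, we obtain (A.1).

Choose $l=O(w)$ with every $a_\nu\le2^l$. Introduce $X$ as a variable, and average it with $t$ repeatedly, $l$ times. This produces two copies of each of its first $l$ normalized companions. The last is $X'=t+2^{-l}(X-t)$. Construct

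$$W''_\nu=W'_\nu+2^{-l}a_\nu(W_\nu-W'_\nu),$$

and impose the single equation

$$X'-t=\sum_\nu(W''_\nu-W'_\nu).$$

This determines $X$ as required.

Each principal wall has cost $O(w)$ variables, so we have used $O((M+R)w)=O(n/w)$ variables. Add copies of $t$ until there are exactly $n$. Every variable is determined by the eight basic variables, which remain free. After deleting any dependent rows, we have the required matrix with $n-8$ rows. $\square$
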